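\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\RR}{{\rm RR}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\DT}{{\rm DT}}
\newcommand{\ep}{\epsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\1}{{\bf 1}}

\begin{document}
\begin{frontmatter}

\title{A square-root law for optimal sequential decisions in slowly changing environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evidence gathered for one decision is often useful for the next. Normative models of this carry-over usually let the correct choice follow a two-state Markov chain, although natural environments have longer memory. We determine the optimal reward rate without feedback, to leading order in the limit of slow switching, when the correct choice follows an arbitrary finite-state jump process with a finite mean number of switches. The evidence can be any process that distinguishes the alternatives and is conditionally independent across trials. The loss of reward rate is the average of the square root of a single function of the current state and its conditional hazard rates. The same square root fixes the mean decision time and the error rate of every asymptotically optimal observer after every history. For the two-choice drift-diffusion model, with continuous hazards bounded above and below, we give thresholds and initial conditions that attain the optimum. In this class an ideal observer with a constant threshold is asymptotically optimal only if the hazard is constant, and its loss can exceed the optimal loss by an arbitrarily large factor.
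\end{abstract}

\begin{keyword}
decision-making, drift-diffusion model, reward rate, sequential correlations, hazard rate
\end{keyword}
\end{frontmatter}

\section{Introduction}

An animal that returns to a food patch rarely needs to assess it from scratch, since the patch is probably as good as it was on the last visit. The animal does have to decide how much time to spend making sure. The answer should depend on how likely a change has become, and this can depend on the whole past. Changes may come in bursts, long quiet periods may predict further quiet, and the volatility of the environment may be unknown.

For independent two-choice trials the allocation of time is well understood. The sequential probability ratio test is optimal \citep{wald48}, and in its continuum limit, the drift-diffusion model (DDM), a single threshold maximizes the reward rate \citep{bogacz06}. However, subjects adapt to correlations between trials \citep{goldfarb12,braun18}, and their behavior suggests that they estimate how changeable the environment is \citep{yu08,glaze15}.

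\citet{nguyen19} derived the ideal observer for a sequence of DDM trials whose states form a symmetric two-state Markov chain, with no feedback between trials. The previous decision shifts the initial condition. At a fixed threshold this shortens decisions and leaves accuracy unchanged, and the authors found numerically that varying the threshold adds little. They proposed extending the model to unknown change rates and more complex state histories. In such environments the observer's belief is a distribution over entire histories, and dynamic programming gives little insight. It has not been clear what reward rate is attainable, or whether history should still act only through the initial condition.

Related problems have been studied in other fields. \citet{keller74} showed that frequent, error-free inspections for a single failure should have a density proportional to the square root of the hazard rate. This is the closest ancestor of our law. \citet{parmigiani96} scheduled a given fallible test. Costly noisy sampling for a single change was analyzed by \citet{assaf88}, \citet{assaf89}, \citet{banerjee12} and \citet{krishnamurthy12}, and the first two of these works introduced procedures built from many very brief tests. For a recurring binary Markov state, \citet{barilla25} characterized optimal information acquisition in continuous time, and \citet{barendregt25} computed optimal foraging strategies. These results concern either one change or a Markov state.

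Here we solve the problem for arbitrary history dependence, any finite number of alternatives and general evidence, to leading order as switches become rare. The optimum is taken over all strategies. We show that the environment enters only through its conditional hazard rates, and that the product of error rate and mean decision time is bounded below by a function of these rates. Optimal observers attain this bound and divide their loss equally between errors and time. For the DDM we obtain an explicit rule in which history sets both the threshold and the initial condition.

\section{A model of sequential decisions with long memory}
\label{model}

On trial $j$ the correct choice is $H^j\in\mc S$, where $\mc S$ is finite. Given the states, the evidence streams of different trials are independent, and the stream on trial $j$ has law $Q_{H^j}$. The observer watches it until a finite stopping time $T_j\ge0$ and then responds $d_j\in\mc S$. Both can depend on all evidence seen so far and on private randomization. There is no feedback. We assume:

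\medskip\noindent
{\bf (A1)} For some $t_0<\infty$, the laws $Q_s$ of the evidence up to time $t_0$ are pairwise different.
\medskip

This covers discrete samples, multi-alternative accumulators, and tasks whose difficulty is drawn afresh and hidden on each trial. Our main example is the DDM,
\begin{equation}
\d y=\pm\,\d t+\sqrt{2D}\,\d W\qquad\text{when }H^j=\pm1, \label{ddm}
\end{equation}
for which the increment of $y/D$ is the log-likelihood ratio.

The environment is a right-continuous, piecewise constant process $X_t\in\mc S$ with history $\mc F_t=\sigma(X_u:u\le t)$. We set
\[
H^j=X_{j/n},
\]
so that switches become rare as $n\to\infty$. We assume:

\medskip\noindent
{\bf (A2)} The number $N$ of switches in $(0,1]$ has finite mean.
\medskip

We treat two settings. In a \emph{session} there are $n$ trials, the law of $X$ on $[0,1]$ is arbitrary, and $X_t=X_0$ for $t<0$. In a \emph{stationary environment}, $X$ is stationary on $\mathbb R$ and the trials $j=1,2,\dots$ never end. The observer knows $n$ and the law of $X$, except in Proposition~\ref{learn}.

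Let $\Err$ be the expected number of errors and $\DT$ the expected total decision time on the first $m$ trials. With a delay $T_D>0$ after each trial, the reward rate is $\RR_{1:m}=(m-\Err)/(\DT+mT_D)$. We put $\RR=\RR_{1:n}$ in a session and $\RR=\liminf_m\RR_{1:m}$ in a stationary environment. An observer who knew the state would earn $1/T_D$, so we define the \emph{loss}
\[
\mc L_n=1-T_D\,\RR ,
\]
and write $\mc L_n^*$ for its infimum over all observers. The loss is controlled by the additive cost $C^\lambda=\Err+\lambda\,\DT$, since for $\lambda=1/T_D$
\begin{equation}
\frac{C^\lambda}{m+C^\lambda}\le 1-T_D\RR_{1:m}=\frac{C^\lambda}{m+\lambda\DT}\le\frac{C^\lambda}{m}. \label{cost}
\end{equation}

Informally, the hazard $\Lambda_t^k\,\d t$ is the probability of a switch into state $k$ during $\d t$, given the past. To define it for every environment, let $\mc P$ be the predictable $\sigma$-field on $\Omega\times(0,1]$, generated by the sets $A\times(u,v]$ with $A\in\mc F_u$. On $\mc P$ define the finite measures
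\[
\nu=\P\times\d t,\qquad \mu_k(B)=\E\sum_{t:\,X_{t-}\ne X_t=k}\1_B(\cdot,t).
\]
Then $\Lambda^k$ is the density of the absolutely continuous part of $\mu_k$ with respect to $\nu$. It is the usual conditional intensity whenever one exists. Switches at scheduled times, for example, belong to the singular part. We write $\Lambda=(\Lambda^k)_{k\in\mc S}$ and $|w|=\sum_k|w_k|$, so that $\int|\Lambda|\,\d\nu\le\E N$.

\section{Optimizing decisions across a single change}
\label{single}

We first consider an observer who knows that the state was recently $s$ and is watching for one change. This problem defines the only property of the evidence that enters the final result.

\subsection{Checking a guess}
\label{check}

By (A1), some bounded statistic of the evidence up to time $t_0$ has a different mean in each state. Observe $m$ trials for time $t_0$ each, and let $\hat s_m$ be the state whose mean is nearest to the average of this statistic. If the state is constant, Hoeffding's inequality shows that $\hat s_m$ is wrong with probability at most $2\e^{-cm}$, for some $c>0$.

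For $\eta\in(0,1/2]$, let $m(\eta)$ be the least positive integer with $\sum_{m\ge m(\eta)}2\e^{-cm}\le\eta$, and put $m_n=\lceil(\ln n)^2\rceil$. A \emph{check of the guess $s$ at level $\eta$} observes successive trials until the first $m\ge m(\eta)$ at which $\hat s_m=s$ or $m=m_n$. The guess then becomes $\hat s_m$. For large $n$, if the state is constant during the check, then:
\begin{itemize}
\item[(C1)] a correct guess takes mean time at most $c_0\ln(1/\eta)$, where $c_0$ depends only on the evidence;
\item[(C2)] a wrong guess is retained with probability at most $\eta$;
\item[(C3)] the guess is changed to a wrong one with probability at most $2\e^{-cm_n}=o(n^{-2})$.
\end{itemize}

\subsection{The tradeoff between time and delay}

A \emph{routine} for state $s$ consists of a level $\eta$ and a possibly randomized rule for sampling on $M\ge1$ trials, called probes. The rule raises one alarm, at the end of a probe $\alpha\in\{1,\dots,M\}$, and samples no further. Its total sampling time is bounded by a constant. When we run a routine, checks will follow probes $\alpha$ and $M$.

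Under $\P_0$ every probe has state $s$. Under $\P_{k,i}$ the state changes to $k\ne s$ from probe $i$ onwards. The number of probes from the change to the next check is
\[
\ell_i=\begin{cases}\alpha-i+1&:\ \alpha\ge i,\\ M-i+1&:\ \alpha<i.\end{cases}
\]
We summarize the routine by its time and its relative delays,
\[
\tau=\E_0\sum_{i=1}^M T_i+2c_0\ln\frac1\eta,\qquad r_k=\frac1{M^2}\sum_{i=1}^M\E_{k,i}\,\ell_i+2\eta\quad(k\ne s),\qquad r_s=0 .
\]
For $w\in[0,\infty)^{\mc S}$ define
\begin{equation}
K_s(w)=\inf_{\rm routines}\tau\,(w\cdot r),\qquad\text{so that}\qquad
2\sqrt{\lambda K_s(w)}=\inf_{{\rm routines},\,R>0}\Big[\frac{\lambda\tau}{R}+R\,w\cdot r\Big]. \label{K}
\end{equation}
As an infimum of nonnegative linear functions, $K_s$ is concave, nondecreasing, homogeneous of degree one, upper semicontinuous, and at most a constant times $|w|$. It is also lower semicontinuous: if $w'\to w$ and $\gamma<1$, then eventually $w'\ge\gamma w$, so $K_s(w')\ge\gamma K_s(w)$. With two alternatives, $K_s$ is a constant times the hazard of leaving $s$.

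{\bf Remark:} The infimum is unchanged if we only require $\E_0\sum T_i<\infty$. Indeed, raise the alarm as soon as the total time reaches $B$. This does not increase $\tau$. It increases $\ell_i$ only if it happens before probe $i$, which has probability at most $\P_0(\sum T_i\ge B)\to0$ as $B\to\infty$.

The next lemma shows that no strategy does much better than a routine.

\begin{lemma}\label{window}
Fix $\lambda>0$, $R\ge2$ and $\bar w<\infty$, and let $M=\lceil R\sqrt n\rceil$. For a strategy on $M$ trials, let $t^0$ be its mean total time under $\P_0$, and let $e^0$ and $e^{k,i}$ be its mean numbers of errors under $\P_0$ and $\P_{k,i}$. For all large $n$, all strategies and all $|w|\le\bar w$,
\[
\lambda t^0+e^0+\frac1n\sum_{k\ne s}\sum_{i=1}^Mw_k\,e^{k,i}\ \ge\ 2R\sqrt{\lambda K_s(w)}-4\lambda c_0\ln R-2|w|-1 .
\]
\end{lemma}

\begin{proof}
Assume $t^0<\infty$. Put $m=\lceil n^{1/4}\rceil$ and $\eta=R^{-2}$. Run the strategy and raise the alarm at its $m$th response different from $s$, or at trial $M$ if there is no such response. Then $\tau\le t^0+4c_0\ln R$, and $\P_{k,i}(\alpha<i)=\P_0(\alpha<i)\le e^0/m$. If $\alpha\ge i$, all but at most $m$ of the responses on trials $i,\dots,\alpha$ are errors under $\P_{k,i}$. Hence $\E_{k,i}\ell_i\le e^{k,i}+m+Me^0/m$, and
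\[
R^2r_k\le\frac1n\sum_ie^{k,i}+\frac{R^2m}{M}+\frac{R^2e^0}{m}+2 .
\]
By Eq.~\eqref{K}, $2R\sqrt{\lambda K_s(w)}\le\lambda\tau+R^2w\cdot r$. The claim follows once $\bar wR^2m/M\le1$ and $\bar wR^2/m\le1$.
\end{proof}

\section{Multiple correlated changes}
\label{multi}

\subsection{The optimal reward rate}

Our main result is that $K_s$ and the hazard rates determine the optimal loss.

\begin{theorem}\label{main}
Assume (A1) and (A2). In every session and in every stationary environment,
\begin{equation}
\lim_{n\to\infty}\sqrt n\,\mc L_n^*=\frac{2J}{\sqrt{T_D}},\qquad J=\E\int_0^1\sqrt{K_{X_t}(\Lambda_t)}\,\d t. \label{law}
\end{equation}
\end{theorem}

By Eq.~\eqref{cost}, it suffices to show that the least cost $C^\lambda$ of $n$ trials is $(2\sqrt\lambda J+o(1))\sqrt n$. In \ref{lower} we prove the lower bound by revealing the entire past at the start of each short window and applying Lemma~\ref{window}. In \ref{upper} we construct an observer that matches this bound without such help.

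The theorem shows that $K_s$ does not depend on the choice of $c_0$, since it can be read off from the loss in an environment with one switch and constant hazards. Concavity gives a second consequence. Among stationary environments with given state frequencies and mean transition rates, the Markov chain has the largest $J$. The singular part of the switching measure contributes nothing. The localization argument and this last feature have a counterpart in high-resolution quantization \citep{bucklew82}.

\subsection{Error rates and decision times}

We next ask how an optimal observer behaves after a given history. Consider a session, times $0\le u<v\le1$ and an event $A\in\mc F_u$. For $B=A\times(u,v]$ define
\[
\Err(B)=\E\Big[\1_A\!\!\sum_{un<j\le vn}\!\!\1\{d_j\ne H^j\}\Big],\quad
\DT(B)=\E\Big[\1_A\!\!\sum_{un<j\le vn}\!\!T_j\Big],\quad
J(B)=\int_B\sqrt{K_{X}(\Lambda)}\,\d\nu .
\]
We call a sequence of observers \emph{asymptotically optimal} if $\sqrt n\,\mc L_n$ tends to the limit in Eq.~\eqref{law}.

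\begin{theorem}\label{local}
Assume (A1) and (A2). For every such $B$, every $\lambda>0$ and every sequence of observers,
\begin{equation}
\liminf_{n\to\infty}\frac{\Err(B)+\lambda\DT(B)}{\sqrt n}\ge2\sqrt\lambda\,J(B). \label{lb}
\end{equation}
In particular, if both terms are $O(\sqrt n)$, then $\liminf n^{-1}\Err(B)\,\DT(B)\ge J(B)^2$. If the observers are asymptotically optimal, then
\begin{equation}
\frac{\Err(B)}{\sqrt n}\to\frac{J(B)}{\sqrt{T_D}},\qquad\frac{\DT(B)}{\sqrt n}\to\sqrt{T_D}\,J(B). \label{rigid}
\end{equation}
\end{theorem}

\begin{proof}
Eq.~\eqref{lb} is proved in \ref{lower}. Optimizing over $\lambda$ along a convergent subsequence gives the product bound.

Let $\lambda_0=1/T_D$. For asymptotically optimal observers, Eq.~\eqref{cost} gives $C^{\lambda_0}/\sqrt n\to2\sqrt{\lambda_0}J$. The sets $\Omega\times(0,u]$, $B$, $A^c\times(u,v]$ and $\Omega\times(v,1]$ partition the session, and each satisfies Eq.~\eqref{lb}. Each bound is therefore attained in the limit at $\lambda_0$. Thus every limit point $(x,z)$ of $(\Err(B),\DT(B))/\sqrt n$ satisfies $x+\lambda z\ge2\sqrt\lambda J(B)$ for all $\lambda>0$, with equality at $\lambda_0$. Differentiating at $\lambda_0$ gives $z=J(B)/\sqrt{\lambda_0}$, and then $x=\sqrt{\lambda_0}J(B)$.
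\end{proof}

In terms of the hazard per trial, $\ep=\Lambda/n$, and in the averaged sense of Eq.~\eqref{rigid},
\begin{equation}
\text{error rate}\approx\sqrt{K_s(\ep)/T_D},\qquad\text{mean decision time}\approx\sqrt{K_s(\ep)\,T_D}. \label{informal}
\end{equation}

\subsection{Unknown environments}

In the long run the observer does not need to know the environment. This follows from standard methods for learning from noisy or occasional observations \citep{cesa06,weissman07}; see \ref{learning}.

\begin{proposition}\label{learn}
Suppose the laws in (A1) are linearly independent, which is automatic for two alternatives. Then a single observer, depending only on these laws and $T_D$, is asymptotically optimal in every stationary environment satisfying (A2).
\end{proposition}

\section{Thresholds and initial conditions in the drift-diffusion model}
\label{thresholds}

\subsection{The tradeoff constant}

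If evidence arrives at a finite rate, then $K_s$ is positive and the loss is exactly of order $n^{-1/2}$ whenever $\Lambda$ does not vanish. Let ${\bf e}_k$ denote the $k$th unit vector.

\begin{proposition}\label{const}
Suppose $Q_k$ has a likelihood ratio process $L_t$ with respect to $Q_s$, and $\E_s[-\ln L_T]\le I\,\E_sT$ for all stopping times of finite mean. Then $K_s({\bf e}_k)\ge1/I$. For the DDM in Eq.~\eqref{ddm}, $K_\pm({\bf e}_\mp)=D$.
\end{proposition}

\begin{proof}
Fix $q\in(0,1)$. Consider a session that starts in $s$. With probability $q$ it switches once, to $k$, at a uniform time, and otherwise it never switches. Here $J=\int_0^1\sqrt{q(1-qt)K_s({\bf e}_k)}\,\d t\le\sqrt{qK_s({\bf e}_k)}$.

Take any observer of finite cost, and let $L^j$ be the likelihood ratio collected on trial $j$. Define the Shiryaev--Roberts statistic by $Z_0=0$ and $Z_j=(1+Z_{j-1})L^j$. Writing $\E_0$ for expectation given no switch, a change of measure gives
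\[
\P(d_j\ne H^j)\ge\E_0\big[(1-q)\1\{d_j\ne s\}+(q/n)Z_j\1\{d_j=s\}\big]\ge\E_0\min(1-q,\,qZ_j/n).
\]
Also, $\ln(1+Z_j)=\ln(1+Z_{j-1})+\ln L^j+\ln(1+1/Z_j)$ and $\E_0Z_n\le n$. Summing, and using Jensen's inequality and $\ln(1+1/z)\ge1/(1+z)$, we find
\[
I\sum_j\E_0T_j\ge\sum_j\E_0\frac1{1+Z_j}-\ln(1+n).
\]
For large $n$ and all $z\ge0$, we have $1/(1+z)+\min(1-q,qz/n)\ge2\sqrt{q/n}-q/n$. With $\lambda=I/(1-q)$ it follows that $C^\lambda\ge2\sqrt{qn}-q-\ln(1+n)$. Theorem~\ref{main} now gives $\lambda K_s({\bf e}_k)\ge1$, and we let $q\to0$.

For the DDM, Wald's identity gives $I=1/D$. The reverse inequality follows from Theorem~\ref{main}, symmetry, and the upper bound in Eq.~\eqref{ddmup} below applied to a constant hazard. That bound is computed directly and does not use this proposition.
\end{proof}

\subsection{Performance for dynamic and constant thresholds}

Consider a session of DDM trials with $\P(X_0=\pm1)=1/2$ and switch times $\sigma_1<\sigma_2<\cdots$. Write $\Lambda_t$ for the scalar hazard of leaving the current state. We call the environment \emph{regular} if the switching measure has no singular part and
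\[
\Lambda_t=f_m(X_0,\sigma_1,\dots,\sigma_m,t)\quad\text{when exactly $m$ switches precede $t$},
\]
where each $f_m$ is continuous on $0\le\sigma_1\le\dots\le\sigma_m\le t\le1$, and $0<f_-\le f_m\le f_+<\infty$ for constants $f_\pm$.

The following observer needs to remember only its own responses. On trial 1 it starts at $0$ with thresholds $\pm D\ln n$. On trial $j\ge2$ it evaluates $f_m$ at $t=j/n$, using $d_1$ for $X_0$ and the times $i/n$ of its own $m$ response changes for the switch times. Call the result $n\ep_j$. It then runs the DDM with thresholds $\pm\theta_j$ and initial condition $y_0^j$ given by
\begin{equation}
\theta_j=\frac D2\ln\frac{T_D}{D\ep_j},\qquad y_0^j=d_{j-1}\Big(\theta_j-\sqrt{DT_D\,\ep_j}\Big). \label{rule}
\end{equation}

We compare it with the \emph{constant-threshold ideal observer}. That observer starts each trial at $D$ times its exact posterior log-odds, given all earlier evidence, and responds as soon as $|y|\ge\theta$.

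\begin{theorem}\label{ddmthm}
In a regular environment:
\begin{itemize}
\item[(a)] The observer in Eq.~\eqref{rule} is asymptotically optimal, and
\[
\sqrt n\,\mc L_n\to2\sqrt{D/T_D}\;\E\int_0^1\sqrt{\Lambda_t}\,\d t .
\]
\item[(b)] For the constant-threshold ideal observer, with $\theta$ optimized for each $n$,
\[
\sqrt n\,\mc L_n\to2\sqrt{D/T_D}\;\Big(\E\int_0^1\Lambda_t\,\d t\Big)^{1/2}.
\]
\end{itemize}
\end{theorem}

The proof is in \ref{ddmproof}. By the Cauchy--Schwarz inequality, the two limits agree exactly when $\Lambda$ is constant $\nu$-almost everywhere. This means that switches form a Poisson process, which is the symmetric Markov environment of \citet{nguyen19}. In every other regular environment a constant threshold is suboptimal at leading order.

The ratio of the limits is unbounded even for a Markov chain with an unknown rate. Let the rate be $\rho$ with probability $\gamma$, and $\rho\gamma^2$ otherwise. Then $\Lambda_t$ is the posterior mean of the rate, and the environment is regular. As $\rho\to\infty$, the posterior concentrates on the true rate at each $t>0$. By bounded convergence the ratio tends to
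\[
\frac{\sqrt{\gamma+(1-\gamma)\gamma^2}}{\gamma+(1-\gamma)\gamma}\ge\frac1{2\sqrt\gamma}.
\]

{\bf Remark:} To leading order, the distance to threshold in Eq.~\eqref{rule} is the one derived by \citet{nguyen19}, $D\ep\,\e^{\theta/D}$, evaluated at $\ep_j$ and $\theta_j$. Moving the threshold changes its dependence on the hazard from linear to square root.

\section{Predictions for experiments on sequential effects}

\subsection{Dependence on the hazard}

For the DDM, Eq.~\eqref{informal} predicts that a history which makes a switch four times as likely doubles both the mean decision time and the error rate. The constant-threshold ideal observer instead ends all trials with the same confidence. Slowly switching sequences in which the hazard depends on run length could separate the two models.

Theorem~\ref{local} also gives a prediction with no free parameters. Whenever $J(B)>0$,
\[
\frac{\text{mean decision time}}{T_D}\sim\text{error rate},
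\]
whatever the evidence, the number of alternatives or the history. For independent trials with a small error rate $x$, the corresponding ratio is about $x\ln(1/x)$ \citep{bogacz06}.

\subsection{Dependence on the number of alternatives}

Suppose each alternative has its own channel, $\d Y_k=\1\{H^j=k\}\d t+\sqrt D\,\d W_k$, with independent noise. For two alternatives, the difference of the channels obeys Eq.~\eqref{ddm}. For any number of alternatives, and $w_s=0$,
\[
D|w|\le K_s(w)\le2D|w| .
\]
The lower bound follows from Proposition~\ref{const} with $I=1/D$, because a concave homogeneous function is superadditive. For the upper bound, use routines that watch only channel $s$. Its drift falls from 1 to 0 at any switch, so all the $r_k$ are equal, and after an affine change this channel is a DDM with $D$ replaced by $2D$.

At a given total hazard, adding alternatives therefore raises the leading-order decision time and error rate by a factor of at most $\sqrt2$. This differs from the logarithmic growth of response times seen with unpredictable stimuli \citep{hick52}.

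\section{Discussion}

We have shown that in a slowly changing environment all history dependence acts through the current hazard rates, and all properties of the evidence act through $K_s$. The reason is a separation of scales. An observer locates each switch to within order $\sqrt n$ trials, while the hazard is well approximated using the history on the scale of $n$ trials. Knowing the hazard thus costs nothing at leading order. What remains is the balance between the time spent looking for a change and the errors made before it is found.

Our results are asymptotic. We give no rate of convergence and make no claim about rapidly switching sequences. We have evaluated $K_s$ exactly only for the two-choice DDM, and for other tasks it is given by Eq.~\eqref{K}. We also assumed that the state advances with the trial count and that there is no feedback. Feedback on about $\sqrt n$ of the $n$ trials would compete with deliberation as a way of detecting changes. Analyzing that regime could explain the transition between sampling and immediate commitment found by \citet{barendregt25}.

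\appendix

\section{Approximating the hazard}
\label{approx}

For $p\ge1$ let $h=2^{-p}$, and divide $(0,1]$ into blocks $(bh,(b+1)h]$. Let $\mc A_b$ be generated by the grid values $X_{ih}$ with $-p\le ih\le bh$. Let $\mc P_p$ be the finite $\sigma$-field generated by the sets $A\times(bh,(b+1)h]$ with $A\in\mc A_b$. These $\sigma$-fields increase with $p$, and by right-continuity they generate $\mc P$.

Let $N_b$ count the switches in block $b$, and $N_b^k$ those into $k$. For $t$ in block $b$ set
\[
X^{(p)}_t=X_{bh},\qquad\Lambda^{(p),k}_t=h^{-1}\E[N_b^k\mid\mc A_b],\qquad\text{and let}\qquad w^{(p)}=\E_\nu[\Lambda\mid\mc P_p].
\]
Then $w^{(p)}\to\Lambda$ almost everywhere and in $L^1(\nu)$. Moreover, $\Lambda^{(p),k}$ is the density of $\mu_k$ on $\mc P_p$. Such densities converge $\nu$-almost everywhere to the density of the absolutely continuous part \citep[Section 4.3]{durrett19}, so $\Lambda^{(p)}\to\Lambda$ almost everywhere. Since $K_s$ is continuous and $K_s(w)=O(|w|)$,
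\begin{equation}
\sqrt{K_X(w^{(p)})}\to\sqrt{K_X(\Lambda)}\quad\text{and}\quad\sqrt{K_{X^{(p)}}(\Lambda^{(p)})}\to\sqrt{K_X(\Lambda)}\quad\text{in }L^1(\nu), \label{conv}
\end{equation}
because both sequences converge almost everywhere and are bounded in $L^2(\nu)$.

\section{Lower bound for all observers}
\label{lower}

Fix $B=A\times(u,v]$, $R\ge2$ and $p$. Write $w=w^{(p)}$ and $\bar w=\max|w|$. Divide the trials into windows of $M=\lceil R\sqrt n\rceil$ trials, corresponding to intervals $(t,t+\Delta]$ with $\Delta=M/n$. Keep the windows that lie in $(u,v]$ and in a single block. The omitted part of $(u,v]$ has length $o(1)$.

On a retained window, $w$ is constant and $\mc F_t$-measurable. Put $s=X_t$ and $I_i=(t+(i-1)/n,\,t+i/n]$. Given $\mc F_t$, let $\pi_0$ be the probability of no switch in the window. Let $\pi_{k,i}$ be the probability that there is exactly one switch, into $k$ and during $I_i$.

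Given $\mc F_t$, the observer's earlier information is independent of the future of $X$. Condition on both. The observer then uses some strategy on the $M$ trials. Since $e^{k,i}\le M$, its expected cost is at least
\[
\pi_0(\lambda t^0+e^0)+\sum_{k\ne s,\,i}\pi_{k,i}e^{k,i}\ge\pi_0\Big[\lambda t^0+e^0+\frac1n\sum_{k\ne s,\,i}w_ke^{k,i}\Big]-MG_t,
\]
where $G_t=\sum_{k\ne s,\,i}(w_k/n-\pi_{k,i})_+$. By Lemma~\ref{window}, this is at least
\begin{equation}
2R\pi_0\sqrt{\lambda K_s(w)}-4\lambda c_0\ln R-2|w|-1-MG_t. \label{onewindow}
\end{equation}

To bound $G_t$, apply $\mu_k\ge\Lambda^k\nu$ to the predictable sets $\{\omega\in F,\ x\in I_i,\text{ no switch in }(t,x)\}$ with $F\in\mc F_t$. This gives
\[
\P(\text{the first switch after $t$ is into $k$, during }I_i\mid\mc F_t)\ge\E\Big[\int_{I_i}\1\{\text{no switch in }(t,x)\}\,\Lambda_x^k\,\d x\Bigm|\mc F_t\Big].
\]
The left side exceeds $\pi_{k,i}$ by the probability that this first switch is followed by another in the same window. Summing over $k$, $i$ and the windows,
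\[
\sum_t\E G_t\le\|w-\Lambda\|_{L^1(\nu)}+\bar w\Delta\,\E N+\E\,\#\{\text{windows with at least two switches}\}.
\]
The last count is at most $N$, and for each path it is zero when $n$ is large. Its mean therefore tends to zero.

Now multiply Eq.~\eqref{onewindow} by $\1_A$, take expectations and sum over windows. There are at most $\sqrt n/R$ windows, and $\Delta\sim R/\sqrt n$. The Riemann sums converge boundedly, since at most $N$ windows contain a switch. Uniformly over observers, we obtain
\[
\frac{\Err(B)+\lambda\DT(B)}{\sqrt n}\ge2\sqrt\lambda\int_B\sqrt{K_X(w^{(p)})}\,\d\nu-\frac{4\lambda c_0\ln R+2\E N+1}{R}-R\,\|w^{(p)}-\Lambda\|_{L^1(\nu)}-o(1).
\]
Let $n\to\infty$, then $p\to\infty$ using Eq.~\eqref{conv}, and then $R\to\infty$. This proves Eq.~\eqref{lb}, and with it the lower bound in Theorem~\ref{main} for sessions.

The argument allows the observer to hold evidence about times before 0. In a stationary environment it therefore applies to each successive group of $n$ trials, with the same error terms. This gives the lower bound in that setting too.

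\section{An observer that attains the bound}
\label{upper}

Fix $p$. For each block and each possible string of grid values, with last value $s$, use Eq.~\eqref{K} to choose a routine and $R>0$ such that
\begin{equation}
\lambda\tau/R+R\,\Lambda^{(p)}\cdot r\le2\sqrt{\lambda K_s(\Lambda^{(p)})}+h. \label{choice}
\end{equation}
For strings of probability zero choose arbitrarily. There are finitely many choices, and none depends on $n$.

The observer holds a guess and gives it as the response on every trial. It responds at once except in the following steps, which it carries out in each block and abandons when the block ends.
\begin{enumerate}
\item Observe the first $m_n$ trials for time $t_0$ each. Record $\hat s_{m_n}$ as the estimate of $X_{bh}$ and adopt it as the guess. Use the recorded estimates to select the routine and $R$.
\item Put $g=\lceil R\sqrt n/M\rceil$, where $M$ is the number of probes. Wait a number of trials uniform on $\{1,\dots,Mg\}$. Then repeat the routine in fresh cycles, with a probe on every $g$th trial. Check the guess at level $\eta$ just after probes $\alpha$ and $M$ of each cycle, once if $\alpha=M$.
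\item After the guess first changes, stop the routine. For the rest of the block, check the guess at level $1/2$ every $\lceil\sqrt n\rceil$ trials.
\end{enumerate}
In a session, the estimate of $X_0$ also serves for all negative grid times. In a stationary environment the observer performs only step 1 for the first $p$ time units, and then repeats the construction on each unit interval. All later unit intervals have the same expected cost, so it suffices to bound one of them.

\emph{A bound uniform over paths.} Condition on $X$. The cost is always $O(n)$, so by (C3) we may disregard checks that produce a new wrong guess while the state is constant. Successive checks in a block are at least $c\sqrt n$ and at most $c'\sqrt n$ trials apart, for constants $c,c'>0$.

Consider a run of trials with constant state within a block. Each check inside the run corrects a wrong guess with conditional probability at least $1/3$, and a correct guess then persists. The run thus has $O(\sqrt n)$ expected errors. In expectation, $O(1)$ of its checks start with a wrong guess or within $m_n$ trials of its end, and each takes time at most $t_0m_n$. Over the whole unit interval, the remaining checks and the probes number $O(\sqrt n)$ and have mean time $O(1)$ each. Hence
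\begin{equation}
\E[\text{cost}\mid X]\le c_p\sqrt n\,(1+N) \label{dom}
\end{equation}
for large $n$, with $c_p$ independent of the path. The same bound holds for the remaining cost given any history of the observer.

\emph{The limit for a fixed path.} Fix a path and a block. By right-continuity, the recorded estimates are all correct with probability tending to one. The opposite event contributes $o(\sqrt n)$ by Eq.~\eqref{dom}. Before the first switch there are at most $h\sqrt n/R+2$ cycles. Each has mean time at most $\tau$ by (C1), apart from at most one check interrupted by the switch.

Suppose the first switch in the block is into $k$. It occurs order $n$ trials after the block begins, so its position in the cycle is uniform. With probability $1-O(m_n/g)$ it does not fall within $m_n$ trials after a probe. The index $i$ of the first probe in the new state is uniform on $\{1,\dots,M\}$, and the next check starts within $g\ell_i$ trials. Each check that retains $s$ adds at most $Mg$ trials to the delay. By (C2), the mean number of such checks is at most $\eta/(1-\eta)\le2\eta$. While the state remains $k$, the expected number of errors before the correction is thus at most
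\[
Mg\,r_k+o(\sqrt n)=R\,r_k\sqrt n+o(\sqrt n),
\]
and the expected time spent meanwhile is $O(m_n)$.

Any second switch comes order $n$ trials later. By Markov's inequality, the correction precedes it with probability tending to one. The exceptional events again contribute $o(\sqrt n)$, by the conditional form of Eq.~\eqref{dom}.

In step 3 there are at most $h\sqrt n+2$ checks, and each further switch causes at most $(2+o(1))\sqrt n$ expected errors. This step costs at most $c_1\sqrt n\,(h+N_b-1)+o(\sqrt n)$, where $c_1=\max(2,\lambda c_0\ln2)$ does not depend on $p$.

\emph{Averaging over paths.} Eq.~\eqref{dom} and (A2) allow us to apply the reverse Fatou lemma. Using Eq.~\eqref{choice},
\begin{align*}
\limsup_{n\to\infty}\frac{C^\lambda}{\sqrt n}
&\le\sum_b\E\Big[\frac{\lambda\tau h}{R}+R\sum_kr_kN_b^k+c_1\big(h\1\{N_b\ge1\}+(N_b-1)_+\big)\Big]\\
&\le2\sqrt\lambda\int\sqrt{K_{X^{(p)}}(\Lambda^{(p)})}\,\d\nu+h+c_1h\,\E N+c_1\E\sum_b(N_b-1)_+ .
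\end{align*}
The last sum is at most $N$, and for each path it vanishes when $p$ is large. By Eq.~\eqref{conv}, the right side tends to $2\sqrt\lambda J$ as $p\to\infty$. This completes the proof of Theorem~\ref{main}.

\section{Dynamic and constant thresholds}
\label{ddmproof}

Throughout this section $\lambda=1/T_D$.

\emph{Proof of Theorem~\ref{ddmthm}(a).} Put $a_j=\sqrt{T_D\ep_j/D}$, which is of order $n^{-1/2}$, and $\beta_j=2\theta_j/D=\ln n+O(1)$. Trial $j\ge2$ starts at distance $Da_j$ from the threshold for $d_{j-1}$, and the thresholds are $D\beta_j$ apart. We use the standard exit probabilities, and the fact that the mean exit time equals the mean displacement along the drift.
\begin{itemize}
\item If $d_{j-1}=H^j$, the response changes with probability $(\e^{a_j}-1)/(\e^{\beta_j}-1)=O(n^{-3/2})$. The mean time is at most $Da_j$.
\item If $d_{j-1}\ne H^j$, the response is corrected with probability $(1-\e^{-a_j})/(1-\e^{-\beta_j})=(1+o(1))a_j$. The mean time is at most $D\beta_j$ times this probability.
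\end{itemize}

Condition on $X$. Trial 1 takes mean time $O(\ln n)$ and is wrong with probability at most $1/n$. The expected number of false changes of response is $O(n^{-1/2})$. Every run of errors begins on trial 1, at a false change or at a switch, and its length is dominated by a geometric variable of mean $O(\sqrt n)$. The expected number of corrections is at most $N+o(1)$, so trials of the second kind take mean total time $O((N+1)\ln n)$. In particular, the conditional cost is $O(\sqrt n(N+1))$, uniformly over paths.

For a fixed path, with probability tending to one, $d_1=X_0$, there is no false change, and every switch is detected within $n^{3/4}$ trials. By uniform continuity of the $f_m$, we then have $n\ep_j=\Lambda_{j/n}+o(1)$ on all but $O(n^{3/4})$ trials. While the $i$th switch remains undetected, $n\ep_j=\Lambda_{\sigma_i}+o(1)$. Together with the geometric bound, this gives
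\[
\E\Big[\sum_jT_j\Bigm|X\Big]\le\sqrt{nDT_D}\int_0^1\!\sqrt{\Lambda_t}\,\d t+o(\sqrt n),\qquad
\E[\text{errors}\mid X]\le\sqrt{\frac{nD}{T_D}}\sum_i\Lambda_{\sigma_i}^{-1/2}+o(\sqrt n).
\]
Since $\Lambda$ is predictable and is the density of the switching measure, $\E\sum_i\Lambda_{\sigma_i}^{-1/2}=\E\int_0^1\sqrt{\Lambda_t}\,\d t$. The reverse Fatou lemma yields
\begin{equation}
\limsup_{n\to\infty}\frac{C^\lambda}{\sqrt n}\le2\sqrt{D/T_D}\;\E\int_0^1\sqrt{\Lambda_t}\,\d t. \label{ddmup}
\end{equation}
Theorem~\ref{main} and the bound $K_\pm({\bf e}_\mp)\ge D$ give the matching lower bound.

\emph{Proof of Theorem~\ref{ddmthm}(b).} Let $\delta=1/(1+\e^{\theta/D})$. Given the evidence through trial $j$, let $q_j$ be the probability that $H^j\ne d_j$, and $x_{j+1}$ the probability that $H^{j+1}\ne d_j$. For large $n$, $\P(H^{j+1}\ne H^j\mid\mc F_{j/n})$ lies in $[f_-/(2n),f_+/n]$. The probabilities $\ep'$ and $\ep''$ of a switch, given the evidence and that $d_j$ is right or wrong respectively, are averages of this quantity and lie in the same interval. We have
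\[
x_{j+1}=q_j+(1-q_j)\ep'-q_j\ep'',\qquad q_{j+1}=\min(\delta,\,x_{j+1},\,1-x_{j+1}),
\]
and $q_1=\min(\delta,1/2-O(1/n))$.

Put $\delta_0=f_-/(f_-+2f_+)\le1/3$. Then $x_{j+1}\ge q_j$ whenever $q_j\le\delta_0$, and always $q_j(1-f_+/n)\le x_{j+1}\le q_j+f_+/n$. If $\delta>\delta_0$, induction gives $q_j\ge\delta_0(1-f_+/n)$, and the cost is of order $n$. If $\delta\le\delta_0$, then $q_j=\delta$ for all $j$, so $\Err=n\delta$. It therefore suffices to consider $\delta=O(n^{-1/2})$.

The conditional mean time of trial $j+1$ is $\phi(\delta)-\phi(x_{j+1})$, where $\phi(x)=D(1-2x)\ln[(1-x)/x]$. This is the mean displacement along the drift, as in \citet{nguyen19}. Here $-\phi'(x)\sim D/x$ as $x\to0$, and $0\le x_{j+1}-\delta\le f_+/n$. Moreover,
\[
\sum_{j<n}\E(x_{j+1}-\delta)=\sum_{j<n}\P(H^{j+1}\ne H^j)-O(\delta)\to\E N .
\]
Hence
\[
C^\lambda\ge n\delta+\frac{\lambda D(\E N-o(1))}{\delta+f_+/n}\ge2\sqrt{\lambda Dn\,\E N}-o(\sqrt n).
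\]
The same estimates give $C^\lambda\le n\delta+\lambda D(\E N+o(1))/\delta+\lambda\phi(\delta)$, where the last term accounts for trial 1. The choice $\delta=\sqrt{\lambda D\,\E N/n}$ attains the lower bound. Since $\E N=\E\int_0^1\Lambda_t\,\d t$, Eq.~\eqref{cost} completes the proof.

\section{Learning the environment}
\label{learning}

Let $\lambda=1/T_D$, and let $v_m$ be the least cost of $m$ trials, as a function of the law of $H^{1:m}$. By truncation we may restrict to strategies with bounded times, so $v_m$ is continuous by the argument used for $K_s$. By compactness, some finite set $\Pi_m$ of such strategies contains, for every law, a strategy of cost at most $v_m+1$. For a stationary sequence $v_m$ is subadditive. Thus $v_m/m$ has a limit $v$, and no observer has long-run cost per trial below $v$.

Linear independence gives bounded statistics $\chi_k$ of the evidence up to $t_0$ with $\E_s\chi_k=\1\{s=k\}$. Group the trials in batches of $m$. With probability $\gamma$, independently for each batch, observe all its trials for time $t_0$. Then estimate the cost of each $\psi\in\Pi_m$ by
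\[
\gamma^{-1}\sum_{x\in\mc S^m}{\rm cost}(\psi,x)\prod_{j=1}^m\chi_{x_j}(\text{evidence on trial }j),
\]
where ${\rm cost}(\psi,x)$ is the expected cost of $\psi$ on the state sequence $x$. On the other batches set the estimates to zero, and play a strategy drawn by exponential weights applied to the past estimates. Given the states, the estimates are bounded and unbiased.

For losses in an interval of length $\beta$, exponential weights has regret at most $\beta\sqrt{(U/2)\ln|\Pi_m|}$ over $U$ steps \citep[Theorem 2.2]{cesa06}. Choose $\gamma$ small, and then $U$ large, so that exploration and regret each add at most 1 per batch. For every stationary sequence, a round of $U$ batches then has expected cost at most $v_m+3$ per batch.

Play successive rounds. Let $m\to\infty$ so slowly that the length and maximal cost of the current round are negligible compared with the number of trials already played. This schedule does not depend on the environment, and the long-run cost per trial is $v$. Eq.~\eqref{cost} and Theorem~\ref{main} now give Proposition~\ref{learn}.

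\end{document}
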